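# Generalized Multivalued Variational Inequalities with Monotone Branches

Claude

*Autonomous unpublished manuscript*

**Abstract**—Noor's Wiener-Hopf algorithm converges when the multivalued term of the variational inequality is a small Lipschitz perturbation. We ask whether smallness can be replaced by strong monotonicity along Lipschitz branches, with Lipschitz constant $L$ and condition number $\kappa$. If the operator has at most $m\ge2$ values at each point, every run converges linearly for steps $\rho$ with $\rho L\le(1500\kappa)^{-\lfloor m/2\rfloor-1}$. The power of $\kappa$ is optimal to within one, and for fixed $\kappa\ge15$ the worst-case step is exponentially small in $m$. With countable compact values, the algorithm can fail for every step. For branches with uniformly equicontinuous derivatives, it converges for small steps if the values have uniform Assouad dimension below one, and it can fail in dimension one.

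**Keywords**—Multivalued variational inequalities, Wiener-Hopf equations, Monotone branches, Step size.

## 1. INTRODUCTION

Variational inequalities go back to Stampacchia [1], and their reformulation as Wiener-Hopf equations to Shi [2]. Noor [3] extended this reformulation to problems with a compact-valued term $V$. His algorithm selects successive elements of $V$ by the rule of Nadler [4], and his convergence theorem requires the Lipschitz constant of the multivalued term to be small. For a single-valued term, monotonicity removes the need for smallness. The literal multivalued analogue gives nothing new, since a monotone operator that is continuous in the Hausdorff metric is single-valued [5].

It is therefore natural to require monotonicity only along branches, and to ask whether the algorithm still converges. Nadler's rule does not know the branches. It may jump between them, and each jump may undo the progress of many steps.

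We show that the answer depends on the size of the values. With at most $m$ values at each point, small steps always succeed, but in the worst case every two further values cost one more power of the condition number (Theorems 3.1 and 3.2). With countably many values, no step need succeed (Theorem 3.3). For smooth branches, the dividing line moves up to dimension one (Theorem 3.4). All our counterexamples are planar and use nearest-point selections.

Our hypothesis is a variant of the relaxed one-sided Lipschitz condition of Donchev and Farkhi [6]. Beyn and Rieger [7] solve inclusions of that type by a different iteration, for convex values in finite dimensions. Dao and Tam [8] study finite unions of averaged operators. They obtain local convergence near strong fixed points, and global convergence when the branches have a common fixed point. The recent study [9] of nearest-point iterations concerns contractions. We know of no earlier global convergence theorem for Nadler's rule under monotonicity along branches alone. The counting in Lemma 3.2 is a discrete Hardy-Littlewood maximal inequality, and Lemma 3.4 adapts Córdoba's argument for Kakeya sets [10].

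Section 2 states the problem and the hypothesis. Section 3 contains the convergence theorems and the counterexamples.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. We write $P_K$ for the projection onto $K$ and put $Q_K=I-P_K$. The nonempty compact subsets of $H$ form the space $C(H)$, with Hausdorff metric $M$.

We make the following standing assumptions.

- $T,A:H\to H$ are Lipschitz with constants $\beta$ and $\gamma$.
- $g:H\to H$ is Lipschitz and strongly monotone with constant $\sigma>0$. Hence $g$ is bijective and $g^{-1}$ is $1/\sigma$-Lipschitz.
- $V:H\to C(H)$ satisfies $M(V(u),V(u'))\le\eta\|u-u'\|$.

Noor allows $T$ to be multivalued, but his Lipschitz condition [3, Definition 2.1], taken at two equal points, makes it single-valued.

The problem is to find $u\in H$ and $y\in V(u)$ such that $g(u)\in K$ and
$$\langle Tu+Ay,\,v-g(u)\rangle\ge0\quad\text{for all }v\in K.\tag{2.1}$$
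For $\rho>0$, the associated Wiener-Hopf equation is
$$Tu+\rho^{-1}Q_Kz=-Ay,\qquad g(u)=P_Kz,\qquad y\in V(u).\tag{2.2}$$

**Lemma 2.1.** *We have $x=P_Kz$ if and only if $x\in K$ and $\langle z-x,v-x\rangle\le0$ for all $v\in K$. Moreover, $P_K$ is nonexpansive.*

By this standard fact, $(u,y)$ solves (2.1) exactly when (2.2) holds with $z=g(u)-\rho(Tu+Ay)$; see [3, Theorem 3.1]. Put
$$F(x)=\{Tu+Ay:\ u=g^{-1}(x),\ y\in V(u)\},\qquad L=\frac{\beta+\gamma\eta}{\sigma}.$$

**Definition 2.1.** The operator $F$ is *branchwise strongly monotone*, with constant $\mu\in(0,L]$, if for all $x,x'\in H$ and $f\in F(x)$ there is $f'\in F(x')$ such that
$$\|f'-f\|\le L\|x'-x\|,\qquad \langle f'-f,x'-x\rangle\ge\mu\|x'-x\|^2.\tag{2.3}$$
We call $f'$ a *partner* of $f$, and $\kappa=L/\mu$ the *condition number*.

**Special Cases**

**CASE I.** If $V$ is single-valued, Definition 2.1 is ordinary strong monotonicity. The classical restriction on the step is then $\rho L<2/\kappa$.

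**CASE II.** The proof of [3, Theorem 3.2] rests on an estimate $\|x'-x-\rho(f'-f)\|\le\theta\|x'-x\|$ with $\theta<1$, valid for every pair with $\|y'-y\|\le\eta\|u'-u\|$. This implies (2.3) with $\mu=(1-\theta)/\rho$. If $g=I$ and $T$ is strongly monotone with constant $\alpha$, Noor's condition $\theta<1$ forces $\gamma\eta<\alpha$.

**CASE III.** Let $g=I$, let $T$ be strongly monotone with constant $\alpha$, and let $AV$ be a union of monotone $\gamma\eta$-Lipschitz maps $H\to H$. Then Definition 2.1 holds with $\mu=\alpha$, however large $\gamma\eta$ is. Branches may merge and split, so there may be many more branches than values at any one point.

## 3. MAIN RESULTS

We study the following method, which is Algorithm 3.1 of [3].

**ALGORITHM 3.1.** Starting from $z_0\in H$, generate sequences satisfying
$$g(u_n)=P_Kz_n,\qquad y_n\in V(u_n),\qquad z_{n+1}=g(u_n)-\rho(Tu_n+Ay_n),$$
$$\|y_{n+1}-y_n\|\le M(V(u_{n+1}),V(u_n)).\tag{3.1}$$

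Any such sequence is called a *run*. It is a *nearest-point run* if each $y_{n+1}$ is the unique point of $V(u_{n+1})$ nearest to $y_n$; this implies (3.1).

Write $x_n=g(u_n)$, $f_n=Tu_n+Ay_n$ and $d_n=x_{n+1}-x_n$. Then
$$x_{n+1}=P_K(x_n-\rho f_n),\qquad f_n\in F(x_n),\qquad \|f_{n+1}-f_n\|\le L\|d_n\|.\tag{3.2}$$
It follows that $\|d_0\|\le\rho\|f_0\|$ and $\|d_{n+1}\|\le(1+\rho L)\|d_n\|$. In particular, if $\rho LN\le1/2$, then
$$\|d_{i+n}\|\le2\|d_i\|\qquad(0\le n\le N).\tag{3.3}$$

A single step need not contract. The first lemma shows that approximate monotonicity over blocks of $N$ steps is enough.

**Lemma 3.1.** *Let $N\ge1$ be an integer, $b\ge1$, $0<\mu\le L$ and $0<\rho\le\mu/(36b^2L^2N)$. Suppose that, whenever $0<\|d_i\|\le\|d_0\|$,*
$$\langle f_{i+n}-f_i,v\rangle\ge\Big(\mu n-\frac{\mu N}8-bL\tau\Big)\|v\|^2\qquad(1\le n\le N),\tag{3.4}$$
*where $v=d_i$ and $\tau=\|v\|^{-1}\sum_{n=1}^N\|d_{i+n}-v\|$. Then*
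$$\|d_n\|\le3e^{-\rho\mu n/4}\|d_0\|\qquad(n\ge0),\tag{3.5}$$
*and $(z_n,u_n,y_n)$ converges strongly, at a linear rate, to a solution of (2.2).*

**Proof.** Fix such an $i$ and renumber it as $0$. The estimates below are homogeneous, so we take $\|v\|=1$.

Put $\nu_n=-d_n-\rho f_n$. Lemma 2.1 gives $\langle\nu_n,x-x_{n+1}\rangle\le0$ for $x\in K$. Hence $\langle\nu_n,d_n\rangle\ge0$ and $\langle\nu_0,d_1+\dots+d_N\rangle\le0$. Subtracting, we obtain
$$\sum_{n=1}^N\langle d_n-v,d_n\rangle\le-\rho\sum_{n=1}^N\langle f_n-f_0,d_n\rangle.$$
By (3.2) and (3.3), $\|f_n-f_0\|\le2LN$. Thus (3.4) gives
$$\sum_{n=1}^N\langle f_n-f_0,d_n\rangle\ge\tfrac38\mu N^2-3bLN\tau.$$
Also $2\langle d_n-v,d_n\rangle=\|d_n\|^2-1+\|d_n-v\|^2$ and $\sum\|d_n-v\|^2\ge\tau^2/N$. Therefore
$$\begin{aligned}\sum_{n=1}^N(\|d_n\|^2-1)&\le-\tfrac34\rho\mu N^2+6\rho bLN\tau-\frac{\tau^2}N\\&\le-\tfrac34\rho\mu N^2+9\rho^2b^2L^2N^3\le-\tfrac12\rho\mu N^2.\end{aligned}$$
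So some $n\in\{1,\dots,N\}$ has $\|d_n\|\le e^{-\rho\mu N/4}\|v\|$.

Return to the original numbering and apply this repeatedly, starting at $i=0$. If some $d_i$ vanishes, so do all later ones. Using (3.3) between the selected indices gives $\|d_n\|\le2e^{-\rho\mu(n-N)/4}\|d_0\|$. This implies (3.5), since $\rho\mu N\le1/36$.

Finally, $\|u_{n+1}-u_n\|\le\|d_n\|/\sigma$ and $\|y_{n+1}-y_n\|\le\eta\|d_n\|/\sigma$. Hence $u_n$, $y_n$ and $z_n$ converge linearly. Since $V$ is continuous with closed values, the limits satisfy $y\in V(u)$. Passing to the limit in the algorithm gives (2.2). ∎

To verify (3.4), we must bound how far a path can descend by jumping between rising branches. Consider real numbers $p_0=0,p_1,\dots,p_n$ with $p_{j+1}\ge p_j-1$ and $p_n\le0$. Put $D=\lfloor-p_n\rfloor$, and for $0\le i\le D$ let $t_i$ be the first index with $p_{t_i}\le-i$. Then
$$0=t_0<t_1<\dots<t_D\le n,\qquad -i-1<p_{t_i}\le-i.\tag{3.6}$$

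**Lemma 3.2.** *Let $k,n\ge1$, and let $E_0,\dots,E_n\subset\mathbb R$ have at most $2k+1$ points each. Let $p_j\in E_j$ satisfy $p_0=0$ and $p_{j+1}\ge p_j-1$. Suppose that, for $s<t$, the set $E_t$ meets $[p_s,p_s+t-s]$ and the set $E_s$ meets $[p_t-(t-s),p_t]$. Then $p_n\ge-13n^{1-1/k}$.*

**Proof.** We use (3.6) and may assume $D\ge12$. Put $\Lambda=6n/D\ge6$. Call $i$ *bad* if $|t_j-t_i|>\Lambda|j-i|$ for some $j$.

Among the bad indices with a witness $j>i$, take the smallest, discard the interval $[i,j)$, and repeat. The discarded intervals are disjoint and have total length less than $n/\Lambda=D/6$. The same argument applies to witnesses $j<i$. So at most $D/3$ indices are bad, and some $i\in[D/4,3D/4]$ is not bad.

Put $E=E_{t_i}+i$. By (3.6), $E$ meets $(-1,0]$. Since $-i<p_{t_i-1}\le-i+1$, it also meets $(0,2]$.

Let $q=\lceil\Lambda\rceil+2\le9n/D$. For an integer $1\le r\le D/4$, compare $t_i$ with $t_{i-r}$ and with $t_{i+r}$. Both time differences are at most $\Lambda r$, so $E$ meets each of
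$$\big(r-1,\ (q-1)r\big]\qquad\text{and}\qquad\big(-(q-1)r-1,\ -r\big].$$
For $r=3,3q,\dots,3q^{k-1}$, these intervals and the first two are pairwise disjoint. There are $2k+2$ of them, so we must have $3q^{k-1}>D/4$. Hence $D^k<12(9n)^{k-1}$, and $-p_n<D+1\le13n^{1-1/k}$. ∎

**THEOREM 3.1.** *Let $F$ be branchwise strongly monotone, and let every $V(u)$ have at most $m$ points, where $m\ge2$. If*
$$0<\rho L\le(1500\kappa)^{-\lfloor m/2\rfloor-1},$$
*then every run of Algorithm 3.1 satisfies (3.5) and converges strongly to a solution of (2.2), and hence of (2.1).*

**Proof.** Put $k=\lfloor m/2\rfloor$, $N=\lceil(1456\kappa)^k\rceil$ and $b=4$. Since $576\kappa N\le(1500\kappa)^{k+1}$, the step satisfies the restriction in Lemma 3.1. It remains to prove (3.4). As before, take $i=0$ and $\|v\|=1$.

Let $\tau_t=\sum_{0\le j<t}\|d_j-v\|$. For $0\le s<t\le N$, put $h=t-s$ and $\epsilon=\tau_t-\tau_s$. By (3.3),
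$$x_t-x_s=hv+e,\qquad\|e\|\le\epsilon\le3h,\qquad\|x_t-x_s\|\le2h.$$
If $f\in F(x_s)$ and $f'\in F(x_t)$ satisfy (2.3), then
$$h\langle f'-f,v\rangle\ge\mu(h^2-2h\epsilon)-2Lh\epsilon.$$
Consequently $\mu h-4L\epsilon\le\langle f'-f,v\rangle\le2Lh$. Define
$$\pi_t(f)=\frac{\langle f-f_0,v\rangle-\mu t+4L\tau_t}{14L}.$$
For such a pair, $0\le\pi_t(f')-\pi_s(f)\le t-s$.

Set $E_t=\pi_t(F(x_t))$ and $p_t=\pi_t(f_t)$. Taking a partner of $f_s$ at $x_t$, and a partner of $f_t$ at $x_s$, verifies the two intersection conditions of Lemma 3.2. Moreover, $p_0=0$ and $p_{t+1}-p_t\ge-(2L+\mu)/(14L)\ge-1$. The lemma therefore gives
$$\langle f_n-f_0,v\rangle\ge\mu n-4L\tau-182LN^{1-1/k}\qquad(1\le n\le N).$$
By the choice of $N$, the last term is at most $\mu N/8$ in absolute value. This proves (3.4). ∎

We next show that the loss of about $m/2$ powers of $\kappa$ really occurs. The construction reuses a few values many times, much as Bennett's pebbling strategy [11] reuses memory.

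**Lemma 3.3.** *Let $k\ge1$ and $B\ge2$ be integers, and put $D=B^{k-1}$ and $N=2kB^k$. There is a finite family of nondecreasing $2$-Lipschitz functions $[0,N]\to[0,D+2]$, containing the zero function, whose set of values $E(s)$ has the following properties.*

(a) *Every $E(s)$ has at most $2k$ points, $E(0)=\{0,D\}$ and $E(N)=\{0,D+2\}$.*

(b) *There are integers $D=p_0,p_1,\dots,p_N=0$, with $p_n-p_{n+1}\in\{0,1\}$, such that $p_{n+1}$ is the unique point of $E(n+1)$ nearest to $p_n$.*

**Proof.** For $k=1$, take $E(s)=\{0,\,1+2\min(s,1)\}$.

Given the construction for $k$, put $D'=BD$. Concatenate $B$ blocks, labelled $j=B-1,\dots,0$ in this order. Block $j$ has three stages.

1. For time $D'$, the point $(j+1)D$ stays fixed while another point rises linearly from $0$ to $jD$.
2. For time $N$, we use the previous construction, raised by $jD$.
3. For time $D'$, the point $jD$ stays fixed while another point rises linearly from $(j+1)D+2$ to $D'+2$.

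Adjoin the value $0$ at all times. Adjoin the value $D'+2$ from the end of stage 2 of the first block onwards.

The total length is $B(N+2D')=2(k+1)B^{k+1}$. There are at most $2k+2$ values in stage 2, and at most four in the other stages. All slopes lie in $[0,2]$, and every piece of the graph continues to both ends of the interval. This gives the required family and (a).

The new path stays at the fixed point in stages 1 and 3, and follows the raised old path in stage 2. Property (b) is clear when the path does not move. When it drops by one, each adjoined value either equals the new position or lies at distance at least two from the old one. So (b) persists. ∎

**THEOREM 3.2.** *There is an absolute constant $C$ with the following property. For all integers $k\ge1$ and $B\ge2$, there is a problem as in Case III, with $H=K=\mathbb R^2$, $A=g=I$, $T$ linear, at most $2k$ values at each point, and $\kappa\le CkB$. For some step with $\rho L\le B^{-k}$, this problem has a nonconstant periodic nearest-point run.*

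**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and take $D,N,E,p_n$ from Lemma 3.3. Let $J\ge7$ be a large absolute integer, to be fixed below. Put
$$P=JN,\qquad\epsilon=\frac DP\le\frac1J,\qquad\lambda=\exp\frac{\mathrm i\pi-(1-\mathrm i)\epsilon}P,\qquad Tx=(1-\lambda)x,\qquad\rho=1.$$
We construct the run first and $V$ afterwards.

Define real numbers $y_n=p_n-D/2$ for $0\le n\le N$ and $y_n=-D/2$ for $N\le n\le P$, and extend by $y_{n+P}=-y_n$. Since $|\lambda|<1$, the recursion
$$x_{n+1}=\lambda x_n-y_n$$
has a solution with $x_{n+P}=-x_n$.

Its differences satisfy $d_{n+1}=\lambda d_n+a_n$, where $a_n=y_n-y_{n+1}$. The numbers $a_0,\dots,a_{N-1}$ are nonnegative with sum $D$, and $a_n=0$ for $N\le n<P$. From $d_P=-d_0$ we get
$$d_0=\frac1{e^{(1-\mathrm i)\epsilon}-1}\sum_{n=0}^{N-1}\lambda^{-1-n}a_n.$$
We have $\lambda^n=1+O(1/J)$ for $|n|\le N$, and $\lambda-1=(\mathrm i\pi/P)(1+O(1/J))$, with absolute implied constants. Hence, for $0\le n\le N$,
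$$d_n=\frac{(1+\mathrm i)P}2\big(1+O(1/J)\big),\qquad x_0=\frac{d_0+y_0}{\lambda-1}=\frac{(1-\mathrm i)P^2}{2\pi}\big(1+O(1/J)\big).$$

Write $\xi_n=\operatorname{Re}x_n$. Fix $J$ so large that
$$\xi_0>0,\qquad\xi_{n+1}-\xi_n\ge P/4\quad(0\le n\le N),\qquad0<\arg d_N<\pi/3.$$
For $N\le n\le P$ we have $d_n=\lambda^{n-N}d_N$, whose argument increases by less than $\pi$ in total. So $\operatorname{Re}d_n$ changes sign at most once in this range, from positive to negative. It follows that
$$\xi_n\ge\min(\xi_N,\xi_P)=-\xi_0\qquad(N\le n\le P).\tag{3.7}$$

Let $\psi:[0,\infty)\to[0,N]$ satisfy $\psi(\xi_n)=n$ for $0\le n\le N$, be affine between these points, and be constant on $[0,\xi_0]$ and on $[\xi_N,\infty)$. It is nondecreasing and $4/P$-Lipschitz. Define
$$V(x)=E(\psi(\operatorname{Re}x))-D/2\quad\text{if }\operatorname{Re}x\ge0,\qquad V(x)=-V(-x)\quad\text{otherwise}.$$
On the strip $|\operatorname{Re}x|\le\xi_0$ we have $V(x)=\{\pm D/2\}$. Thus $V$ is a union of maps $x\mapsto\varphi(\operatorname{Re}x)$, with $\varphi$ real, nondecreasing and $8/P$-Lipschitz. These maps are monotone.

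For $0\le n<N$, Lemma 3.3(b) shows that $y_{n+1}$ is the unique point of $V(x_{n+1})$ nearest to $y_n$. The same holds for $N\le n<P$, by (3.7), because $-D/2\in V(x)$ whenever $\operatorname{Re}x\ge-\xi_0$. Symmetry handles all later indices. We have obtained a nonconstant nearest-point run of period $2P$.

Finally, $|1-\lambda|\le5/P$ and $1-\operatorname{Re}\lambda\ge\epsilon/(2P)$. We may therefore take $L=13/P$ and $\mu=\epsilon/(2P)$. Then $\rho L\le B^{-k}$ and $\kappa=26/\epsilon=52JkB$. ∎

The preceding examples concern large $\kappa$. The next ones keep $\kappa$ bounded and increase the number of values.

**THEOREM 3.3.** *There are problems as in Case III, with $H=K=\mathbb R^2$ and $T,A$ linear, of each of the following kinds.*

(a) *For any integer $j\ge1$: there are at most $22j+13$ values at each point, $\kappa\le15$, and some step with $\rho L\le24\cdot2^{-j}$ has a nonconstant periodic nearest-point run.*

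(b) *The values are countable and compact. For every $\rho>0$ and every $z_0\ne0$, some nearest-point run starting at $z_0$ does not converge.*

(c) *The same failure as in (b) occurs, the values are segments, and $F$ is a union of strongly monotone affine maps.*

**Proof.** For $t\in[-1,1]$ and $l\ge0$, let $t_l=2^{-l}\lfloor2^lt\rfloor$. Let $\varphi_t$ be the polygonal function through $(t,-t)$ and the points
$$(t_l+2^{1-l},\ -t_l+2^{1-l}),\qquad(t_l-2^{1-l},\ -t_l-2^{1-l}),\qquad l\ge0,$$
extended by constants beyond the outermost two. Since $t_{l+1}-t_l\in\{0,2^{-l-1}\}$, its edges have slopes $1/3$, $1$ or $3$.

The edges between levels $l$ and $l+1$ depend only on $t_{l+1}$. They lie over $s$ only if $|s-t_{l+1}|\le5\cdot2^{-l-1}$. Hence, as $t$ varies, they contribute at most eleven values at $s$, all within $2^{2-l}$ of $-s$. The constant ends contribute at most six values. It follows that
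$$E_\infty(s)=\{\varphi_t(s):|t|\le1\}$$
is countable and compact. Indeed, it is finite for $|s|>1$, and for $|s|\le1$ it contains its only possible accumulation point $-s$.

Let $h$ be the odd function with $h(s)=-s$ on $[0,1]$ and $h(s)=\min(s-2,1)$ for $s\ge1$. It is $1$-Lipschitz and satisfies $|h(s)|\le\min(1,|s|)$. It agrees with $\varphi_1$ for $s\ge1$ and with $\varphi_{-1}$ for $s\le-1$. So $h(s)\in E_\infty(s)$ for all $s$.

Now let $E$ be any compact-valued union of nondecreasing $3$-Lipschitz functions on $\mathbb R$. For $x=(\xi,\zeta)$, put
$$T=\begin{pmatrix}a&-w\\w&a\end{pmatrix},\qquad A=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad V(x)=\{(p-h(\xi),\,h(\xi)):p\in E(\xi)\}.$$
Then $F(x)=Tx+E(\xi)\times\{0\}$. For $a>0$, Case III applies with $\mu=a$ and $\gamma\eta=\sqrt{34}$.

If $h(\xi)\in E(\xi)$, then $(0,h(\xi))$ is the unique point of $V(x)$ nearest to any point of the vertical axis. Thus, as long as $h(\xi_n)\in E(\xi_n)$, the choices $y_n=(0,h(\xi_n))$ give a nearest-point run
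$$x_{n+1}=x_n-\rho f(x_n),\qquad f(x)=Tx+(h(\xi),0).\tag{3.8}$$
For $|\xi|\le1$ we have $f(x)=Gx$, where $G=\begin{pmatrix}a-1&-w\\w&a\end{pmatrix}$.

(a) Put
$$N=2^j,\qquad\rho=2\sin\frac\pi{2N},\qquad a=\frac{1+\rho}2,\qquad w=\frac{\sqrt{5-\rho^2}}2.$$
Then $I-\rho G$ has determinant $1$ and trace $2\cos(\pi/N)$. Since $w\ne0$, the recursion (3.8) has a periodic solution with $\xi_n=\cos(n\pi/N)$.

The distinct values of $\xi_n$ form a set $S$ whose gaps are at least $2/N^2$. Put $\ell=2j$. For $t\in S$, modify $\varphi_t$ by joining $(t,-t)$ directly to its two vertices of level $\ell$. The new slopes lie in $[1/3,3]$. The new edges lie over $s$ only if $|s-t|\le3\cdot2^{-\ell}$, which holds for at most seven $t\in S$.

Let $E$ be the union of these modified functions. It has at most $11\ell+6+7=22j+13$ values, and $h(t)\in E(t)$ for $t\in S$. Finally, $\mu\ge1/2$ and $\|T\|\le3/2$. Hence we may take $L=15/2$, so that $\kappa\le15$ and $\rho L\le24\cdot2^{-j}$.

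(b) Take $E=E_\infty$, $a=1/4$ and $w=1$. Since $|h(\xi)|\le|\xi|$, the only zero of $f$ is $0$. So (3.8) can converge only to $0$.

The eigenvalues of $G$ have real part $-1/4$. Hence, for every $\rho>0$, both eigenvalues of $I-\rho G$ have modulus greater than one. A sequence (3.8) can therefore tend to $0$ only by reaching it.

Suppose that $x-\rho f(x)=0$. If $\rho=4$, this gives $x=0$ at once. Otherwise, with $c=(1-\rho/4)/\rho$, it gives $\zeta=\xi/c$ and $h(\xi)=(c+1/c)\xi$. Since $|c+1/c|\ge2$, again $x=0$. So no sequence (3.8) with $x_0\ne0$ converges.

(c) Repeat (b) with $E(s)=[-1,1]$. The branches of $F$ are now the affine maps $Tx+(p,0)$, $|p|\le1$. ∎

Let $r(m,\kappa)$ be the supremum of the numbers $r$ with the following property: all runs with $\rho L\le r$ converge, for all problems satisfying Definition 2.1 with at most $m$ values and condition number at most $\kappa$.

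**COROLLARY 3.1.** *Let $m\ge2$ and $k=\lfloor m/2\rfloor$, and let $C$ be as in Theorem 3.2. Then*
$$r(m,\kappa)\ge(1500\kappa)^{-k-1}\quad(\kappa\ge1),\qquad r(m,\kappa)\le(2Ck/\kappa)^k\quad(\kappa\ge2Ck).$$
*Moreover, for each fixed $\kappa\ge15$, we have $r(m,\kappa)=e^{-\Theta(m)}$ as $m\to\infty$.*

**Proof.** Use Theorem 3.1, Theorem 3.2 with $B=\lfloor\kappa/(Ck)\rfloor$, and Theorem 3.3(a) with $j=\lfloor(m-13)/22\rfloor$. ∎

The branches in Theorem 3.3(b) bend at every scale. Smooth branches are almost straight over a block of steps, and this permits much larger sets of values.

**Lemma 3.4.** *Let $p_0=0,p_1,\dots,p_N$ satisfy $p_{j+1}\ge p_j-1$, where $N\ge1$. Let $\ell_0,\dots,\ell_N$ be nondecreasing affine functions with $\ell_t(t)=p_t$. Suppose that, for each $j\in\{0,\dots,N\}$, the indices $t$ can be divided into at most $Q$ groups, within each of which the values $\ell_t(j)$ differ by at most $3$. Then $p_n\ge-56Q(1+\log N)$ for all $n\le N$.*

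**Proof.** We may assume $p_n\le0$ and use (3.6). Consider the $J=\lfloor D/8\rfloor+1$ lines $\ell_{t_{8a}}$, $0\le a<J$.

For $a<b$, let $\Delta=\ell_{t_{8a}}-\ell_{t_{8b}}$. Since the second line is nondecreasing,
$$\Delta(t_{8a})\ge p_{t_{8a}}-p_{t_{8b}}\ge7(b-a).$$
If $|\Delta|\le3$ anywhere in $[0,N]$, its slope therefore has modulus at least $4(b-a)/N$. Hence $|\Delta(j)|\le3$ for at most
$$1+\frac{3N}{2(b-a)}\le\frac{3N}{b-a}$$
integers $j\in[0,N]$.

Count the ordered triples $(j,a,b)$ for which the two lines belong to the same group at $j$. By the Cauchy-Schwarz inequality there are at least $(N+1)J^2/Q$. By the preceding bound there are at most $(N+1)J+6NJ(1+\log N)$. Thus $J\le7Q(1+\log N)$, and $-p_n<D+1\le8J$. ∎

**THEOREM 3.4.** *Suppose that $F$ is a union of Fréchet differentiable maps $\phi:H\to H$, each $L$-Lipschitz and strongly monotone with constant $\mu$. Assume the following.*

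(a) *All these maps satisfy $\|\phi'(x)-\phi'(x')\|\le\omega(\|x-x'\|)$, for one nondecreasing function $\omega$ with $\omega(0+)=0$.*

(b) *There are $C_0\ge1$ and $0\le s<1$ such that, for all $x\in H$ and $R\ge r>0$, the part of $F(x)$ in any ball of radius $R$ can be covered by at most $C_0(R/r)^s$ balls of radius $r$.*

*Then, for every $R_0>0$, there is $\rho_0>0$ such that every run with $\|f_0\|\le R_0$ and $0<\rho\le\rho_0$ satisfies (3.5) and converges strongly to a solution of (2.2). If the branches are affine, $\rho_0$ can be chosen independently of $R_0$.*

**Proof.** Since $s<1$, we can choose an integer $N$ such that
$$168\,L\,C_0(4N)^s(1+\log N)\le\mu N/8.\tag{3.9}$$
Put $b=3N$, and choose $\rho_0$ so that
$$\rho_0\le\frac\mu{324L^2N^3},\qquad2N\omega(2N\rho_0R_0)\le L.$$
For affine branches we take $\omega=0$, and the second condition disappears.

We verify (3.4). Its vector $v$ satisfies $\|v\|\le\rho R_0$. Renumber $i$ as $0$. If $\tau\ge1$, then (3.4) follows from $\|f_n-f_0\|\le2LN\|v\|$. So assume $\tau<1$.

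For $0\le t\le N$, choose a branch $\phi_t$ with $\phi_t(x_t)=f_t$. For $0\le j\le N$ we have
$$\|x_j-x_t-(j-t)v\|\le\|v\|,\qquad\|x_j-x_t\|\le2N\|v\|.$$
Taylor's formula and the choice of $\rho_0$ give
$$\|\phi_t(x_j)-f_t-(j-t)\phi_t'(x_t)v\|\le2L\|v\|.\tag{3.10}$$
Define
$$\pi_j(f)=\frac{\|v\|^{-2}\langle f-f_0,v\rangle-\mu j}{3L},\qquad p_t=\pi_t(f_t),$$
$$\ell_t(j)=p_t+(j-t)\,\frac{\|v\|^{-2}\langle\phi_t'(x_t)v,v\rangle-\mu}{3L}.$$
Then $p_0=0$ and $p_{t+1}\ge p_t-1$. Strong monotonicity makes each $\ell_t$ nondecreasing. By (3.10), $|\pi_j(\phi_t(x_j))-\ell_t(j)|\le2/3$.

For fixed $j$, the points $\phi_t(x_j)$ lie in $F(x_j)$ and within $4LN\|v\|$ of $f_0$. By (b), they can be covered by at most $Q=C_0(4N)^s$ balls of radius $L\|v\|$. For points in the same ball, the numbers $\ell_t(j)$ differ by at most $2$.

Lemma 3.4 and (3.9) now give
$$\langle f_n-f_0,v\rangle\ge(\mu n-\mu N/8)\|v\|^2.$$
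This implies (3.4), and Lemma 3.1 completes the proof. ∎

**REMARK 3.1.** Theorem 3.3(b) shows that hypothesis (a) of Theorem 3.4 cannot simply be dropped if (b) is to be replaced by countability. Theorem 3.3(c) shows that $s=1$ cannot be allowed, even for affine branches. For $m$ affine branches, (3.9) holds with $s=0$, $C_0=m$ and $N=O(m\kappa\log(2m\kappa))$. The admissible step is then only polynomially small in $m$, in contrast with Corollary 3.1.

**REMARK 3.2.** Every problem satisfying Definition 2.1 has a solution. If one can always choose $f_{n+1}$ to be a partner of $f_n$, the usual estimate
$$\|d_{n+1}\|\le\sqrt{1-2\rho\mu+\rho^2L^2}\,\|d_n\|$$
gives convergence of $(x_n,f_n)$ for $\rho L<2/\kappa$. The failures above are therefore failures of the selection rule (3.1). For fixed $m\ge2$, Corollary 3.1 places the exponent of $\kappa$ between $\lfloor m/2\rfloor$ and $\lfloor m/2\rfloor+1$. We have not determined its exact value within this interval.
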